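# Hedging Many Assets Against an Adversary: The Worst-Case Gap Between Gaussian and Minimax Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Bartlett, Frongillo and Wibisono showed that, for one asset with a cumulative variance budget and vanishing jumps, the minimax price of a convex option is its Black-Scholes price. We determine how badly this can fail for $d$ assets when the budget is an arbitrary convex cap on realized covariance. Price changes are additive, so the benchmark is the most expensive Gaussian model within the budget.

For sublinear payoffs and long horizons, the largest possible ratio of the minimax price to this benchmark has order $d^{1/4}$ when jumps are small, and order $d^{1/3}/(\log d)^{1/6}$ when jumps are unrestricted. We find the ratio, up to universal constants, for every jump bound and every horizon long enough to spend the budget. The upper bound comes from an explicit hedge. For Lipschitz convex payoffs and vanishing jumps, inflating the Gaussian variance by a factor of order $\sqrt d$ always suffices and is sometimes necessary. We deduce that, for long horizons, the largest ratio of sequential to classical Rademacher complexity in $d$-dimensional linear problems has order $d^{1/4}$.

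## 1 Introduction

An Investor who sells an option can reduce her risk by trading the underlying assets. If Nature moves prices adversarially, the capital she needs is the value of a game, called the *minimax price*. DeMarzo, Kremer and Mansour [7] bounded this price using regret minimization. Abernethy, Frongillo and Wibisono [2] connected it to the Black-Scholes formula [4], and Lam and Liu [15] studied other payoffs under bounded moves.

Our starting point is the game of Abernethy, Bartlett, Frongillo and Wibisono [1], in which Nature spends a total variance budget as it pleases, subject to a bound on each jump. For convex, Lipschitz, eventually linear payoffs on one asset, they proved that the minimax price tends to the Black-Scholes price as the jump bound vanishes. Nature thus gains nothing by adapting to the past.

With several assets, realized variance is a matrix, and a budget usually has no largest element. Nature must choose the directions in which to spend it. The natural substitute for the Black-Scholes price is the highest price among the Gaussian models that the budget allows. We ask how much more an adaptive Nature can extract.

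**Results.** We work with additive price changes. Our main theorem concerns sublinear payoffs, which are at-the-money options on the best portfolio from a menu. Suppose there are $n$ rounds, each round may use a fraction $\zeta^2$ of the budget, and $n\zeta^2\ge1$. The largest ratio of minimax to Gaussian price, over all such payoffs and all convex budgets, is within universal constant factors of

$$
\Gamma(n,d,\zeta)=\min\Big\{\sqrt n,\ d^{1/4}+(\zeta_*d)^{1/3}\Big\},\qquad \zeta_*=\min\Big\{\zeta,\frac1{\sqrt{\log 2d}}\Big\}. \tag{1}
$$

Jumps therefore begin to matter at $\zeta=d^{-1/4}$, and their effect saturates at $\zeta=(\log 2d)^{-1/2}$. The same law holds for compounding returns in the limit of small variance. For vanishing jumps we extend the result to all Lipschitz convex payoffs, with the ratio replaced by a multiplier on volatility.

**Earlier work.** The comparison of martingales with independent sums is classical in Banach space theory. Pisier [17] related martingale type to uniform smoothness, and James [12] constructed a nonreflexive space of type 2, which shows that type and martingale type differ. The finite-dimensional separations we know of come from binary trees and summation operators [6, 22] and grow like $\sqrt{\log d}$. The general upper bound we know of is $O(\sqrt d)$, obtained by replacing the constraint with an ellipsoid. In learning theory the same question appears as the gap between sequential and classical Rademacher complexity [18]. To our knowledge, the correct power of $d$ had not been determined.

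**Methods.** Our lower bound compresses the classical tree adversary with random vectors, in the spirit of Johnson and Lindenstrauss [13]. The difficulty is to control all admissible Gaussian models at once without losing logarithms. We do this by combining a flow argument with a union bound over rooted subtrees, the latter borrowed from model-based compressed sensing [3]. That drift compensated by jumps produces exponential tails under a variance budget is known; see [7, 19].

Our hedge runs the Prod algorithm [5] on a net and treats the remainder by a gradient method. A related division of labor appears in [10]. For general convex payoffs we decompose a smoothed random vector into a Gaussian and a drift, a device used for other purposes in [8].

The extremal menus and the net have size exponential in a power of $d$. We make no claim of computational efficiency.

## 2 The Gaussian Price

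Throughout, $Z$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm, and $A$ denotes a universal constant whose value may change between occurrences. An option pays $g(x)$, where $x\in\mathbb R^d$ is the total price change. In the Gaussian model with covariance $C$, the additive (Bachelier) form of the Black-Scholes price is

$$U(g,C)=\mathbb E\,g(C^{1/2}Z).$$

For convex $g$, Jensen's inequality shows that $U(g,C)$ is nondecreasing in the semidefinite order $\preceq$.

We call $g$ *sublinear* if $g(x)=\max_{\theta\in\Theta}\langle\theta,x\rangle$ for a nonempty compact menu $\Theta\subset\mathbb R^d$. In this case

$$U(g,tC)=\sqrt t\,U(g,C),\qquad U(g,C+C')\le U(g,C)+U(g,C'). \tag{2}$$

A *budget* is a compact convex set $\mathcal C$ of positive semidefinite matrices that contains a positive definite matrix and is closed downward: if $0\preceq C'\preceq C\in\mathcal C$, then $C'\in\mathcal C$. Examples include a cap on total variance and caps on the variances of any spanning family of portfolios. Our benchmark is

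$$U(g,\mathcal C)=\max_{C\in\mathcal C}U(g,C).$$

## 3 The Minimax Hedging Game

Fix $n\in\mathbb N$ and $0<\zeta\le1$. In round $m$ the Investor chooses a position $\Delta_m\in\mathbb R^d$. Nature then chooses a price change $r_m\in\mathbb R^d$ subject to

$$\sum_{l\le m}r_lr_l^\top\in\mathcal C,\qquad r_mr_m^\top\in\zeta^2\mathcal C. \tag{3}$$

When $\zeta=1$, the second condition follows from the first. The minimax price is

$$V^{(n)}_\zeta(g,\mathcal C)=\inf_{\Delta_1}\sup_{r_1}\cdots\inf_{\Delta_n}\sup_{r_n}\Big\{g\Big(\sum_m r_m\Big)-\sum_m\langle\Delta_m,r_m\rangle\Big\}.$$

It is nondecreasing in $\zeta$, so we may define $V_0=\lim_{\zeta\downarrow0}\sup_nV^{(n)}_\zeta$.

### 3.1 Main Results

**Theorem 1.** *Let $\Gamma=\Gamma(n,d,\zeta)$ be given by (1).*

*(a) For every budget $\mathcal C$ and every sublinear $g$, we have $V^{(n)}_\zeta(g,\mathcal C)\le A\,\Gamma\,U(g,\mathcal C)$.*

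*(b) If $n\zeta^2\ge1$, there are a budget $\mathcal C$ and a sublinear $g$ with $V^{(n)}_\zeta(g,\mathcal C)\ge A^{-1}\Gamma\,U(g,\mathcal C)>0$.*

To relate this to the compounding returns of [1], fix $n,\zeta,\mathcal C$ and a sublinear $g$. Start all prices at 1, let the returns be $\delta r_m$, and let the option pay $g(S_n-\mathbf 1)$. Then $S_n-\mathbf 1=\delta\sum_mr_m+O(\delta^2)$ uniformly over Nature's moves, and the analogous expansion holds in mean for lognormal prices. Since $g$ is Lipschitz, the minimax price is $\delta V^{(n)}_\zeta+O(\delta^2)$ and the highest lognormal Black-Scholes price is $\delta U+O(\delta^2)$. Theorem 1 therefore describes their ratio as $\delta\to0$.

For payoffs that are not homogeneous, we compare variances instead of prices.

**Theorem 2.** *For every budget $\mathcal C$ and every Lipschitz convex $g$,*

$$U(g,\mathcal C)\le V_0(g,\mathcal C)\le U(g,A\sqrt d\,\mathcal C).$$

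*For every $d$ there are a budget $\mathcal C$ and a sublinear $g$ with $V_0(g,\mathcal C)\ge U(g,A^{-1}\sqrt d\,\mathcal C)>0$.*

Our last result concerns online linear optimization. Let $\Theta$ be a compact convex decision set with support function $g$, and let $\mathcal X$ be a compact symmetric set of loss vectors spanning $\mathbb R^d$. With independent random signs $\epsilon_m$, put

$$\mathrm{Rad}_n=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\,g\Big(\sum_m\epsilon_mx_m\Big).$$

Define $\mathrm{Seq}_n$ in the same way, but let $x_m$ depend on $\epsilon_1,\dots,\epsilon_{m-1}$. The adversarial minimax regret lies between $\mathrm{Seq}_n$ and $2\,\mathrm{Seq}_n$ [18].

**Theorem 3.** *(a) For all such $\Theta$ and $\mathcal X$,*

$$\limsup_{n\to\infty}\frac{\mathrm{Seq}_n}{\sqrt n}\le A\,d^{1/4}\liminf_{n\to\infty}\frac{\mathrm{Rad}_n}{\sqrt n}.$$

*(b) For every $d$ there are $\Theta,\mathcal X$ such that $\mathrm{Rad}_n\le A\sqrt n$ and $\mathrm{Seq}_n\ge A^{-1}d^{1/4}\sqrt n$ for all $n\ge\sqrt d$.*

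*(c) If the first bound in (b) is relaxed to $A\sqrt{n\log 2d}$, then $\mathcal X$ and $\Theta$ can be taken to be the unit balls of a norm and its dual.*

We will use the usual dual description of the game, proved in Appendix A.

**Lemma 4.** *For continuous $g$, the value $V^{(n)}_\zeta(g,\mathcal C)$ is the supremum of $\mathbb E\,g(\sum_mr_m)$ over finitely supported martingale difference sequences satisfying (3).*

## 4 Lower Bound

### 4.1 The Payoff

Fix integers $1\le k\le b$ with $kb\le d$. Divide the coordinates into *sectors* $0,\dots,k-1$ of size $b$, and put any remaining coordinates in one further sector. The *sector budget* $\mathcal S$ is the downward closure of the set of block-diagonal positive semidefinite matrices of trace at most 1. It describes uncorrelated sectors with bounded total variance.

A *node* is a binary string $w$ of length $|w|<k$, and a *leaf* is a binary string of length $k$. We call $|w|$ the level of $w$. The path $P(\ell)$ of a leaf $\ell$ consists of its prefixes $\ell^0,\dots,\ell^{k-1}$. Let $P^+(\ell)$ be the nodes of this path at which the next bit is 1 (right turns), and let $P^-(\ell)$ be the others (left turns).

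Given a unit vector $u_w$ in sector $|w|$ for each node $w$, define

$$\theta_\ell=\sum_{w\in P^+(\ell)}u_w,\qquad g(x)=\max_\ell\langle\theta_\ell,x\rangle,\qquad J_\ell=\sum_{w\in P^-(\ell)}u_wu_w^\top.$$

Since $g$ is not linear, $U(g,\mathcal C)>0$ for every budget. The next lemma, proved in Appendix B, shows that Gaussian models nevertheless value this payoff cheaply.

**Lemma 5.** *The vectors $u_w$ can be chosen so that:*

*(i) $U(g,\mathcal S)\le A$;*

*(ii) $U(g,C)\le A\big(\sqrt{\log 2k}+k/\sqrt b\big)$ for every $C\in\operatorname{conv}\{J_\ell\}$;*

*(iii) $\mathbb E\max_\ell|\langle\theta_\ell,C^{1/2}Z\rangle|\le A\sqrt{\log 2d}$ for every $C\succeq0$ with $\operatorname{tr}C\le1$ and $\max_\ell\theta_\ell^\top C\theta_\ell\le1$.*

### 4.2 Two Strategies for Nature

*Proof of Theorem 1(b).* In both strategies Nature walks from the root to a leaf $\ell$. At node $w$ it moves prices only along $u_w$, and it plays zero in unused rounds. Different levels use orthogonal sectors, so $\langle\theta_\ell,\sum_mr_m\rangle$ is the sum of the displacements made at the right turns.

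**Small steps.** Take $k=b=\min\{n,\lfloor\sqrt d\rfloor\}$, $h=\lfloor n/k\rfloor$ and $\mathcal C=\mathcal S$. At node $w$, Nature makes $h$ independent fair moves $\pm u_w/\sqrt n$. It turns right if the net displacement along $u_w$ is positive. Condition (3) holds because $kh\le n$ and $1/n\le\zeta^2$.

By Khintchine's inequality, the positive part of a sum of $h$ signs has mean at least $\sqrt{h/8}$. Since $h\ge n/(2k)$, Lemma 4 gives

$$V^{(n)}_\zeta(g,\mathcal S)\ge k\sqrt{\frac{h}{8n}}\ge\frac{\sqrt k}{4}. \tag{4}$$

By Lemma 5(i), the ratio $V/U$ is at least $A^{-1}\min\{\sqrt n,d^{1/4}\}$. This proves the claim if $\sqrt n\le d^{1/4}$ or $\zeta_*\le d^{-1/4}$.

**Drift and jump.** In the remaining case let $\rho=\min\{\sqrt n,(\zeta_*d)^{1/3}\}$. Then $\Gamma\le2\rho$ and $\rho>d^{1/4}>1/\zeta_*$. Put

$$k=\lfloor\rho/\zeta_*\rfloor,\qquad b=\lfloor d/k\rfloor,\qquad h=\lfloor n/k\rfloor.$$

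We have $1\le k\le\rho^2\le n$ and $k^2\le\rho^3/\zeta_*\le d$, so $h\ge1$ and $b\ge k$. Moreover,

$$\frac{k^2}{b}\le\frac{2k^3}{d}\le\frac2{\zeta_*^2},\qquad \frac kh\le\frac{2k^2}{n}\le\frac2{\zeta_*^2},\qquad \log 2k\le\frac1{\zeta_*^2}. \tag{5}$$

Let $\mathcal C$ be the downward closure of $\operatorname{conv}\{J_\ell\}+2\zeta_*^{-2}\mathcal S$. By (2), (5) and Lemma 5, we have $U(g,\mathcal C)\le A/\zeta_*$.

At node $w$, Nature repeatedly plays $u_w/h$ with probability $h/(h+1)$ and $-u_w$ otherwise. It turns left immediately after a move $-u_w$, and turns right after $h$ consecutive moves $u_w/h$. These moves have conditional mean zero and take at most $kh\le n$ rounds. If the walk ends at $\ell$, then

$$\sum_mr_mr_m^\top\preceq J_\ell+\frac1h\sum_{w\in P(\ell)}u_wu_w^\top,$$

and the right side lies in $\mathcal C$ by (5). Also $r_mr_m^\top\in\mathcal S\subset\zeta^2\mathcal C$, so (3) holds.

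Each turn is to the right with probability $(1+1/h)^{-h}\ge1/e$, and each right turn contributes displacement 1. Hence $V^{(n)}_\zeta\ge k/e$, and $V/U\ge\zeta_*k/A\ge\rho/(2A)$. ∎

## 5 Upper Bound

The game is invariant under invertible linear changes of coordinates, and we choose coordinates as in optimal design [14]. Let $C^*$ maximize the determinant on $\mathcal C$. Differentiating $\log\det$ at $C^*$ toward any $C\in\mathcal C$ gives $\operatorname{tr}((C^*)^{-1}C)\le d$. We may therefore assume throughout this section that

$$I/d\in\mathcal C,\qquad \operatorname{tr}C\le1\quad\text{for all }C\in\mathcal C. \tag{6}$$

### 5.1 A Hedge for Sublinear Payoffs

Adding a linear function to $g$ changes neither price, so assume $0\in\Theta$. Write $U=U(g,\mathcal C)$. If $U=0$, then $g=0$ and there is nothing to prove. Let

$$R=\max_{\theta\in\Theta,\,C\in\mathcal C}\sqrt{\theta^\top C\theta},\qquad \|x\|_\Theta=\max_{\theta\in\Theta}|\langle\theta,x\rangle|.$$

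Since $g(x)\ge\langle\theta,x\rangle^+$ for every $\theta\in\Theta$, we have $R\le\sqrt{2\pi}\,U$. By (3),

$$\sum_m\langle\theta,r_m\rangle^2\le R^2\quad(\theta\in\Theta),\qquad \|r_m\|_\Theta\le\zeta R. \tag{7}$$

Put $\tau=8\zeta_*U$. Call round $m$ *large* if $\|r_m\|_\Theta>\tau$, and *small* otherwise. The next lemma accounts for the logarithm in (1).

**Lemma 6.** *Every sequence satisfying (3) has at most $(2d)^{1/4}$ large rounds.*

*Proof.* If $\zeta_*=\zeta$, there are none, by (7). Otherwise suppose there are $q\ge1$ of them. Let $Z_1,\dots,Z_n$ be independent standard normals. The vector $\sum_mZ_mr_m$ has covariance in $\mathcal C$, and $\|x\|_\Theta\le g(x)+g(-x)$. Therefore

$$2U\ge\mathbb E\Big\|\sum_mZ_mr_m\Big\|_\Theta\ge\mathbb E\max_m|Z_m|\,\|r_m\|_\Theta\ge\frac\tau2\sqrt{\log q}.$$

For the middle inequality, condition on all the $|Z_m|$ and average over every sign except that of the largest term. The last inequality is the standard lower bound for the maximum of $q$ independent Gaussians. Since $\tau=8U/\sqrt{\log 2d}$, we get $\log q\le\frac14\log 2d$. ∎

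*Proof of Theorem 1(a).* Without trading, the Investor loses at most $\sqrt n\,R$, by (7) and Cauchy-Schwarz. It remains to achieve a loss of at most $A\rho U$, where now $\rho=d^{1/4}+(\zeta_*d)^{1/3}$.

Let $\varepsilon=\rho U$, and let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\Theta$. Sudakov's inequality [16] states that $\varepsilon\sqrt{\log|\mathcal N|}\le A\,\mathbb E\,g(Z)$. By (6), $\mathbb E\,g(Z)\le\sqrt d\,U$. Hence

$$\log|\mathcal N|\le\frac{Ad}{\rho^2},\qquad g(x)\le\max_{\theta\in\mathcal N}\langle\theta,x\rangle+\varepsilon|x|. \tag{8}$$

Define $\eta$ by $1/\eta=2\tau+\rho U/\sqrt d$. Before round $m$, give each $\theta\in\mathcal N$ the weight

$$\prod_{l<m,\ l\text{ small}}\big(1+\eta\langle\theta,r_l\rangle\big),$$

and let $\bar\theta_m$ be the weighted average of $\mathcal N$. With $x_m=r_1+\dots+r_m$, the Investor plays

$$\Delta_m=\bar\theta_m+\varepsilon x_{m-1}.$$

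The second term hedges the Euclidean part of (8). Indeed $\sum_m|r_m|^2\le1$ by (6), so

$$|x_n|\le\tfrac12+\tfrac12|x_n|^2\le1+\sum_m\langle x_{m-1},r_m\rangle. \tag{9}$$

In a small round we have $|\eta\langle\theta,r_m\rangle|\le1/2$, and the total weight is multiplied by $1+\eta\langle\bar\theta_m,r_m\rangle$. Compare the final weight of $\theta$ with the final total weight, using $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. Together with (7), this gives

$$\sum_{m\text{ small}}\langle\theta-\bar\theta_m,r_m\rangle\le\frac{\log|\mathcal N|}{\eta}+\eta R^2\qquad(\theta\in\mathcal N).$$

In each large round, $\langle\theta-\bar\theta_m,r_m\rangle\le2R$. By (8), (9) and Lemma 6, the Investor's loss is at most

$$\varepsilon+\frac{\log|\mathcal N|}{\eta}+\eta R^2+2(2d)^{1/4}R\le A\Big(\rho+\frac{\zeta_*d}{\rho^2}+\frac{\sqrt d}{\rho}+d^{1/4}\Big)U.$$

Each term in the parentheses is at most $\rho$. ∎

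### 5.2 General Convex Payoffs

The set $\mathcal E=\{v:vv^\top\in\mathcal C\}$ is a symmetric convex body, because $v\mapsto vv^\top$ is convex in the semidefinite order. Let $\|\cdot\|$ be the norm with unit ball $\mathcal E$. Its dual norm satisfies $\|a\|_*^2=\max_{C\in\mathcal C}a^\top Ca$, since $v=Ca/\sqrt{a^\top Ca}$ has $vv^\top\preceq C$.

The following comparison is proved in Appendix C.

**Lemma 7.** *Assume (6). Let $X$ be a centered random vector such that*

$$\mathbb E\,e^{\langle a,X\rangle}\le e^{\|a\|_*^2},\qquad \mathbb E\,e^{\lambda|X|}\le e^{1+3\lambda^2/2} \tag{10}$$

*for all $a\in\mathbb R^d$ and $\lambda\ge0$. Then $\mathbb E\,g(X)\le U(g,A\sqrt d\,\mathcal C)$ for every Lipschitz convex $g$.*

*Proof of Theorem 2.* Write any $C\in\mathcal C$ as $\sum_{i\le d}v_iv_i^\top$. For $h\ge\zeta^{-2}$, Nature may play $h$ independent fair moves $\pm v_i/\sqrt h$ for each $i$. Letting $h\to\infty$, the central limit theorem and uniform integrability give $V_0\ge U(g,C)$.

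For the upper bound, consider martingale differences satisfying (3), with partial sums $x_m$. We use the inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$. If $\zeta\|a\|_*\le1/2$, it shows that

$$\exp\Big(\langle a,x_m\rangle-\sum_{l\le m}\langle a,r_l\rangle^2\Big)$$

is a supermartingale.

Next let $f(x)=\sqrt{1+\lambda^2|x|^2}$, so that $|\nabla f|\le\lambda$ and $\nabla^2f\preceq\lambda^2I$. With $y=\langle\nabla f(x),r\rangle$,

$$f(x+r)-\tfrac32\lambda^2|r|^2\le f(x)+y-y^2.$$

Since $|r_m|\le\zeta$, the process $\exp(f(x_m)-\frac32\lambda^2\sum_{l\le m}|r_l|^2)$ is a supermartingale when $\lambda\zeta\le1/2$. Thus $x_n$ satisfies (10) whenever $\|a\|_*$ and $\lambda$ are at most $1/(2\zeta)$.

By Lemma 4, we can choose such martingales with $\zeta\to0$ and $\mathbb E\,g(x_n)\to V_0$. Their terminal values have second moment at most 1, so a subsequence converges in law to some $X$. Uniform integrability gives $\mathbb EX=0$ and $\mathbb E\,g(X)=V_0$. Fatou's lemma gives (10) for all $a$ and $\lambda$, and Lemma 7 yields the upper bound.

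The last assertion follows from (4) with $k=\lfloor\sqrt d\rfloor$, together with Lemma 5(i) and (2). ∎

## 6 Sequential and Classical Complexity

*Proof of Theorem 3.* (a) Let $\mathcal C$ be the downward closure of $\operatorname{conv}\{xx^\top:x\in\mathcal X\}$. The sequences $\epsilon_mx_m/\sqrt n$ satisfy (3) with $\zeta=n^{-1/2}$. For $n\ge\sqrt d$, Lemma 4 and Theorem 1(a) therefore give $\mathrm{Seq}_n\le Ad^{1/4}\sqrt n\,U(g,\mathcal C)$.

The maximum defining $U(g,\mathcal C)$ is attained at a finite convex combination $\sum_ip_ix_ix_i^\top$. Using each $x_i$ with asymptotic frequency $p_i$, the central limit theorem gives $\liminf_n\mathrm{Rad}_n/\sqrt n\ge U(g,\mathcal C)$.

(b) Use Section 4.1 with $k=b=\lfloor\sqrt d\rfloor$. Let $\Theta=\operatorname{conv}\{\theta_\ell\}$, and let $\mathcal X$ be the union of the Euclidean unit balls of the sectors. The strategy in (4) gives $\mathrm{Seq}_n\ge\sqrt{nk}/4$. For fixed $x_1,\dots,x_n$, Jensen's inequality gives

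$$\mathbb E\,g\Big(\sum_m\epsilon_mx_m\Big)\le\sqrt{\pi/2}\;U\Big(g,\sum_mx_mx_m^\top\Big). \tag{11}$$

The covariance on the right lies in $n\mathcal S$, so Lemma 5(i) gives $\mathrm{Rad}_n\le A\sqrt n$.

(c) Take the norm $\max\{|x|,\max_\ell|\langle\theta_\ell,x\rangle|\}$. Each $u_w$ has norm 1, because $\theta_\ell$ contains at most one unit vector from each sector. The lower bound in (b) therefore still holds. If $x_1,\dots,x_n$ lie in the unit ball, then $C=n^{-1}\sum_mx_mx_m^\top$ satisfies the hypotheses of Lemma 5(iii). Applying (11) to the norm completes the proof. ∎

## A Proof of Lemma 4

After any history, Nature's available moves form a compact, convex, symmetric set $M$. Let $f$ be a bounded function on $M$. Its least concave majorant $\hat f$ satisfies $\hat f(0)=\sup\mathbb E f(r)$, where the supremum is over finitely supported mean-zero laws on $M$.

Averaging under such laws shows that $\sup_{r\in M}\{f(r)-\langle\Delta,r\rangle\}\ge\hat f(0)$ for every $\Delta$. Since 0 lies in the relative interior of $M$, the function $\hat f$ has a supergradient at 0, and this choice of $\Delta$ gives equality. Backward induction over the rounds proves the lemma. ∎

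## B Proof of Lemma 5

We first choose the vectors (Appendix B.1). We then prove a maximal inequality and a splitting lemma on the tree (Appendix B.2), and combine them to obtain the three bounds (Appendix B.3).

### B.1 Choosing the Vectors

A *rooted subtree* is a set of nodes closed under taking prefixes. A *tail* is specified by a leaf $\ell$ and a level $j$. Its nodes are $\ell^j,\dots,\ell^{k-1}$, and its vector is the sum of $u_w$ over those of its nodes that lie in $P^+(\ell)$.

**Lemma 8.** *There are a universal constant $A_1$ and a choice of the unit vectors $u_w$ with the following properties.*

*(a) Let $T$ be a rooted subtree. Let $0\preceq Q\preceq I$ be block diagonal, with $\operatorname{tr}Q_j\le s_j$ for nonnegative integers $s_0,\dots,s_{k-1}$. Then*

$$\sum_{w\in T}u_w^\top Qu_w\le A_1\sum_js_j+\frac{A_1}{b}\sum_{w\in T}(1+s_{|w|}).$$

*(b) For all leaves $\ell$ and $\tilde\ell$,*

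$$\sum_{j:\ \ell^j\ne\tilde\ell^j}\langle u_{\ell^j},u_{\tilde\ell^j}\rangle^2\le\frac{12k}{b}.$$

*(c) Let $v_1,\dots,v_L$ be the vectors of node-disjoint tails. For every $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le2k$, we have $\sum_iv_i^\top Qv_i\le A_1(d+L)$.*

*Proof.* Give each $u_w$ independent fair coordinates $\pm1/\sqrt b$ in its sector. We show that each property fails with probability less than $1/3$. We use two standard facts:

- A convex 1-Lipschitz function of independent signs exceeds its median by more than $t$ with probability at most $2e^{-t^2/16}$ [20].
- A $p\times q$ matrix with independent centered entries bounded by 1 has expected squared operator norm at most $A(p+q)$ [21].

(a) Fix a nonempty $T$ and a sequence $(s_j)$ with sum $s\ge1$. Let $F$ be the supremum of $(\sum_{w\in T}u_w^\top Qu_w)^{1/2}$ over the admissible $Q$. As a function of the signs, $F$ is convex and $b^{-1/2}$-Lipschitz.

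Let $T_j$ be level $j$ of $T$, and let $M_j$ be the $b\times|T_j|$ matrix with columns $u_w$, $w\in T_j$. Then $F^2\le\sum_js_j\|M_j\|_{\rm op}^2$, so

$$\operatorname{med}(F)^2\le2\,\mathbb EF^2\le A\sum_js_j\big(1+|T_j|/b\big).$$

Apply the concentration inequality with $t^2=A'(|T|+bs)$. Outside the exceptional event, $F^2\le2\operatorname{med}(F)^2+2t^2/b$, which has the required form. There are at most $4^p$ rooted subtrees of size $p$, and at most $k^s\le e^{bs}$ sequences with sum $s$. The union bound therefore succeeds for a large universal $A'$.

(b) For fixed leaves, the inner products in the sum are independent. Each has the law of an average of $b$ signs, so $\mathbb E\exp(b\langle u,u'\rangle^2/4)\le\sqrt2$. By Markov's inequality and a union bound, the failure probability is at most $4^k2^{k/2}e^{-3k}<1/3$.

(c) Fix the tails and let $F=\sup_Q(\sum_iv_i^\top Qv_i)^{1/2}$. By disjointness, each sign occurs at most once in the matrix $(v_1,\dots,v_L)$. Hence $F$ is convex and $b^{-1/2}$-Lipschitz, and $\mathbb EF^2\le Ak(d+L)/b$. There are at most $(k2^k)^L\le4^{kL}$ choices of tails. Apply concentration with $t^2=A'kL$, take a union bound, and use $k\le b$. ∎

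### B.2 Two Lemmas on Trees

Call a centered Gaussian family $(\xi_w)$ *layered* if the subfamilies at different levels are independent. Write

$$\mathsf M(\xi)=\mathbb E\max_\ell\sum_{w\in P^+(\ell)}\xi_w.$$

The functional $\mathsf M$ is subadditive. The expected maximum of $N$ centered Gaussians with variances at most $s^2$ is at most $s\sqrt{2\log N}$. For a layered family this gives

$$\mathsf M(\xi)\le\Big(2k\max_\ell\sum_{w\in P(\ell)}\operatorname{Var}\xi_w\Big)^{1/2}. \tag{12}$$

**Lemma 9.** *Let $\xi$ be layered.*

*(a) If $\sum_w\operatorname{Var}\xi_w\le1$, then $\mathsf M(\xi)\le A$.*

*(b) Given a probability measure on the leaves, let $f_w$ be the mass of the leaves extending $w$. If $\operatorname{Var}\xi_w\le f_{w0}$ for every node $w$, then $\mathsf M(\xi)\le A\sqrt{\log 2k}$.*

*Proof.* In case (a), let $f_w$ be the sum of the variances at $w$ and its descendants, with $f=0$ at the leaves. In both cases $f\le1$, $f_w\ge f_{w0}+f_{w1}$, and $\xi_w=0$ whenever $f_w=0$.

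For $i\ge0$, let class $i$ consist of the nodes with $2^{-i-1}<f_w\le2^{-i}$. A node has at most one child in its own class, so each class is a union of maximal downward chains. Since $f$ is nonincreasing along paths, the tops of these chains are pairwise incomparable. Their $f$-values therefore sum to at most 1, and class $i$ has at most $2^{i+1}$ chains. Every path meets class $i$ in an initial segment of at most one chain. We bound the contribution of each class separately.

(a) Along one chain of class $i$, the variables $\xi_w$ are independent, with total variance at most $2^{-i}$. A path collects a partial sum over the right turns of the chain, plus possibly the variable at the node where it leaves the chain. By Lévy's inequalities, the largest absolute partial sum and the largest absolute term each exceed $t2^{-i/2}$ with probability at most $4e^{-t^2/2}$. A union bound over the chains shows that class $i$ contributes at most $A\sqrt{(i+1)2^{-i}}$ to $\mathsf M(\xi)$. These bounds are summable.

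(b) The sum that a path collects in class $i$ is determined by its last node in that class and its turn there. There are thus at most $k2^{i+2}+1$ possible sums. At a right turn, $\operatorname{Var}\xi_w\le f_w-f_{w1}$, so by telescoping each sum has variance at most $2^{-i}$. Class $i$ contributes at most $A\sqrt{(i+\log 2k)2^{-i}}$, and summing over $i$ gives the claim. ∎

The next lemma lets us split a Gaussian family into a part of small total variance and a part that is small along every path.

**Lemma 10.** *Let $z_{wi}$, $\alpha$ and $\beta_w$ be nonnegative, where $w$ ranges over the nodes and $i$ over a finite set. Suppose that for every rooted subtree $T$ and every set $S$ of indices,*

$$\sum_{w\in T}\sum_{i\in S}z_{wi}\le\alpha|S|+\sum_{w\in T}\beta_w.$$

*Then $z=z'+z''$ with $z',z''\ge0$, where for all $i$ and $\ell$,*

$$\sum_wz'_{wi}\le\alpha,\qquad \sum_{w\in P(\ell)}\sum_iz''_{wi}\le\sum_{w\in P(\ell)}\beta_w.$$

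*Proof.* Make each pair $(w,i)$ a source with supply $z_{wi}$. Make each index $i$ a sink of capacity $\alpha$, and each node $v$ a sink of capacity $\beta_v$. The source $(w,i)$ may ship to $i$, to $w$, or to any ancestor of $w$.

The supply-demand theorem [11] says that all supplies can be shipped if every set of sources has total supply at most the total capacity of its neighbors. The neighbors of a set of sources form an index set $S$ and a rooted subtree $T$, and those sources lie in $T\times S$. The hypothesis thus gives the required condition.

Let $z'$ be the amount shipped to indices and $z''$ the amount shipped to nodes. The first bound is a capacity constraint. The second holds because sources on a path can ship only to nodes of that path. ∎

### B.3 The Three Bounds

Fix vectors as in Lemma 8. Below, a ratio $0/0$ is read as 0.

*Proof of Lemma 5(i).* By monotonicity it suffices to bound $U(g,D)$ for block-diagonal $D$ with $\operatorname{tr}D\le1$. We may discard the extra sector. Choose an orthonormal eigenbasis $(e_i)$ of $D$, with each $e_i$ inside one sector and with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Write $D=D_1+D_2$, where $D_1=\sum_{i\le k}\lambda_ie_ie_i^\top$. By (2), we can treat the two parts separately.

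**The top $k$ eigenvalues.** For $i\le k$, put $y_{wi}=\langle u_w,e_i\rangle$ and $z_{wi}=y_{wi}^2$. Let $s_j$ be the number of these $e_i$ in sector $j$. Applying Lemma 8(a) to $Q=\sum_{i\in S}e_ie_i^\top$ verifies the hypothesis of Lemma 10 with

$$\alpha=A_1,\qquad \beta_w=A_1(1+s_{|w|})/b.$$

Along any path, the $\beta_w$ sum to $2A_1k/b\le2A_1$.

Define $y'=yz'/z$ and $y''=yz''/z$ entrywise. Then $y=y'+y''$, $(y')^2\le z'$ and $(y'')^2\le z''$. Correspondingly $\langle u_w,D_1^{1/2}Z\rangle=\xi'_w+\xi''_w$, where

$$\xi'_w=\sum_{i\le k}y'_{wi}\sqrt{\lambda_i}\,Z_i,\qquad \xi''_w=\sum_{i\le k}y''_{wi}\sqrt{\lambda_i}\,Z_i,\qquad Z_i=\langle e_i,Z\rangle.$$

Each $Z_i$ appears at only one level, so $\xi'$ is layered. Its total variance is at most $A_1\sum_i\lambda_i\le A_1$, and Lemma 9(a) gives $\mathsf M(\xi')\le A$.

On any path, each $Z_i$ appears at no more than one node. By Cauchy-Schwarz,

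$$\max_\ell\sum_{w\in P^+(\ell)}\xi''_w\le\sqrt{2A_1}\,\Big(\sum_i\lambda_iZ_i^2\Big)^{1/2}.$$

Hence $\mathsf M(\xi'')\le\sqrt{2A_1}$, and $U(g,D_1)\le A$.

**The remaining eigenvalues.** These are at most $1/k$, so $Q=kD_2$ satisfies $Q\preceq I$. Now let $s_j=\lceil\operatorname{tr}Q_j\rceil$, so that $\sum_js_j\le2k$. By Lemma 8(a), Lemma 10 applies with a single index and

$$z_w=u_w^\top Qu_w,\qquad \alpha=2A_1k,\qquad \beta_w=A_1(1+s_{|w|})/b.$$

The family $\xi_w=\langle u_w,D_2^{1/2}Z\rangle$ is layered, with variances $z_w/k$. Split it into the layered families $\xi'_w=\xi_wz'_w/z_w$ and $\xi''_w=\xi_wz''_w/z_w$.

The total variance of $\xi'$ is at most $2A_1$, so $\mathsf M(\xi')\le A$ by Lemma 9(a). Along any path, the variances of $\xi''$ sum to at most $3A_1/b\le3A_1/k$, so $\mathsf M(\xi'')\le A$ by (12). Hence $U(g,D_2)\le A$. ∎

*Proof of Lemma 5(ii).* Let $C=\sum_\ell p_\ell J_\ell$, and let $f_w$ be the $p$-mass of the leaves extending $w$. Then $C=\sum_vf_{v0}u_vu_v^\top$ is the covariance of $G=\sum_v\sqrt{f_{v0}}\,Z_vu_v$, where the $Z_v$ are independent standard normals. We have

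$$\langle u_w,G\rangle=\sqrt{f_{w0}}\,Z_w+\sum_{v\ne w,\ |v|=|w|}\sqrt{f_{v0}}\,\langle u_w,u_v\rangle Z_v.$$

Both terms define layered families. The first contributes at most $A\sqrt{\log 2k}$, by Lemma 9(b). Along $P(\ell)$, the variances of the second sum to at most

$$\sum_{\tilde\ell}p_{\tilde\ell}\sum_{j:\ \ell^j\ne\tilde\ell^j}\langle u_{\ell^j},u_{\tilde\ell^j}\rangle^2\le\frac{12k}{b},$$

by Lemma 8(b). By (12), it contributes at most $Ak/\sqrt b$. ∎

*Proof of Lemma 5(iii).* Let $G=C^{1/2}Z$, and let $\Pi$ be the projection onto $k$ leading eigenvectors of $C$. The matrix $Q=\Pi+k(I-\Pi)C$ satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le2k$.

We build a rooted subtree $T$, starting from the empty set. Each path consists of an initial part in $T$ and a possibly empty tail outside $T$. While one of these tails has a vector $v$ with $v^\top Qv>2A_1$, add that tail to $T$. The added tails are disjoint. After $L\ge1$ additions, Lemma 8(c) gives $2A_1L<A_1(d+L)$. The procedure therefore stops with $|T|\le dk$.

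Write $\theta_\ell=a_\ell+v_\ell$, separating the initial part from the tail. There are at most $2|T|+1$ distinct vectors $a_\ell$. Each is itself a leaf vector, obtained by continuing with left turns only, so $a_\ell^\top Ca_\ell\le1$. Thus

$$\mathbb E\max_\ell|\langle a_\ell,G\rangle|\le A\sqrt{\log 2d}.$$

Every tail satisfies $v_\ell^\top Qv_\ell\le2A_1$. It follows that $|\langle v_\ell,\Pi G\rangle|\le\sqrt{2A_1}\,|G|$, and that $\langle v_\ell,(I-\Pi)G\rangle$ has variance at most $2A_1/k$. Since $\mathbb E|G|\le1$ and there are $2^k$ leaves, $\mathbb E\max_\ell|\langle v_\ell,G\rangle|\le A$. ∎

## C Proof of Lemma 7

We add noise to $X$ and write the result as an isotropic Gaussian plus a posterior mean. An entropy bound shows that the posterior mean is small enough to be covered by rank-one Gaussian models.

**The decomposition.** Let $\sigma=d^{-1/4}$, and let $W$ be a standard Brownian motion independent of $X$. Put

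$$Y_t=tX+\sigma W_t,\qquad \mu_t=\mathbb E[X\mid Y_s,\ s\le t].$$

The innovation theorem [9] states that $\sigma^{-1}(Y_t-\int_0^t\mu_s\,ds)$ is a standard Brownian motion. Hence $Y_1=\sigma Z+\int_0^1\mu_t\,dt$ for a standard Gaussian vector $Z$.

Let $\mu=\mu_1$. This equals $\mathbb E[X\mid Y_1]$, because the bridge $Y_t-tY_1$ is independent of $(X,Y_1)$. Since $(\mu_t)$ is a martingale, Jensen's inequality gives

$$\mathbb E\,g(X)\le\mathbb E\,g(Y_1)\le\tfrac12\mathbb E\,g(2\sigma Z)+\tfrac12\mathbb E\,g(2\mu). \tag{13}$$

By (6), the covariance $4\sigma^2I$ belongs to $4\sqrt d\,\mathcal C$. It remains to bound $\mathbb E\,g(2\mu)$.

**The size of the posterior mean.** Let $H$ be the relative entropy of the conditional law of $X$ given $Y_1$ with respect to the law of $X$. The variational inequality for entropy and (10) give $\langle a,\mu\rangle\le H+\|a\|_*^2$ for all $a$. Optimizing over $a$ gives $\|\mu\|^2\le4H$.

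Let $p$ and $q$ be the densities of $Y_1$ and $\sigma W_1$. Then $H=\mathbb E[\iota\mid Y_1]$, where

$$\iota=\log\frac{q(Y_1-X)}{p(Y_1)}=\frac{|X|^2}{2\sigma^2}+\frac{\langle X,W_1\rangle}{\sigma}+\log\frac{q(Y_1)}{p(Y_1)}.$$

By (10), $\mathbb P(|X|>t)\le e^{1-t^2/6}$. We can therefore fix a universal $\gamma\in(0,1/2]$ with $\mathbb E\,e^{2\gamma|X|^2}\le4$. Note that $\mathbb E[q(Y_1)/p(Y_1)]=1$ and $2\gamma\sigma^2\le1$. Jensen's inequality, Cauchy-Schwarz and integration over $W_1$ now give

$$\mathbb E\,e^{\gamma\sigma^2H}\le\mathbb E\,e^{\gamma\sigma^2\iota}\le\Big(\mathbb E\,e^{(\gamma+2\gamma^2\sigma^2)|X|^2}\Big)^{1/2}\le2.$$

With $s=8/(\sigma\sqrt\gamma)$, we conclude that

$$\mathbb E\exp\big(\|4\mu\|^2/s^2\big)\le2. \tag{14}$$

**Comparison with rank-one models.** Put $\bar g(x)=\frac12(g(x)+g(-x))-g(0)$. This function is even, convex and nonnegative, and it vanishes at 0. Let $\mu'$ be an independent copy of the centered vector $\mu$. Then

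$$\mathbb E\,g(2\mu)\le\mathbb E\,g(2\mu-2\mu')\le g(0)+\mathbb E\,\bar g(4\mu). \tag{15}$$

Let $\xi$ be a scalar standard normal, and let $\beta=\max_{v\in\mathcal E}\mathbb E\,\bar g(s\xi v)$. For $x\ne0$, take $v=x/\|x\|$. Since $\bar g$ is nondecreasing along rays,

$$\beta\ge\bar g(x)\,\mathbb P\big(|\xi|\ge\|x\|/s\big)\ge\tfrac12\,\bar g(x)\,e^{-\|x\|^2/s^2}.$$

By (14), it follows that $\mathbb E\,\bar g(4\mu)\le4\beta$. Convexity gives $4\bar g(x)\le\bar g(4x)$, so (15) implies

$$\mathbb E\,g(2\mu)\le\max_{v\in\mathcal E}\mathbb E\,g(4s\xi v)\le U(g,16s^2\mathcal C).$$

Since $16s^2=1024\sqrt d/\gamma$, both expectations on the right of (13) are at most $U(g,A\sqrt d\,\mathcal C)$. This completes the proof of Lemma 7. ∎
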